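\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Gm}{\mathbb{G}_m}
\newcommand{\Aff}{\mathbb{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\Sym}{\mathfrak{S}}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\dep}{depth}

\begin{document}

\title{Undetected Errors in Binary BCH and Goppa Codes: Binomial Weights Down to the Minimum Distance for $t=o(N^{1/8})$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines how often bounded distance decoding of a long algebraic code returns a wrong codeword.
Designers estimate this probability by treating the weight distribution as binomial.
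At the lowest weights, which govern the outcome when the decoding radius is barely exceeded, published estimates justify this step only if the number $t$ of correctable errors is at most logarithmic in the length $N$.
We justify it for $t=o(N^{1/8})$, both for primitive narrow-sense binary BCH codes and for every binary Goppa code with full support.
When the locator field has size $q$ and $t$ is at most a small constant times $q^{1/8}$, the relative error is $O(t^4/\sqrt{q})$ at every weight from $2t+1$ to $N-8t$.
To the same accuracy, a decoder of radius $t-\nu$ miscorrects $e$ uniformly placed errors with probability $q^{-\nu}/(t-\nu)!$ whenever $t+\nu<e\le N-9t$.
This gives the probability of undetected error over randomly interleaved Gilbert-Elliott channels with crossover probabilities at most one half.
The proof counts completely split polynomials with a prescribed derivative by means of a vanishing theorem in \'etale cohomology.
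\end{abstract}

\section{Introduction}
\label{section:Introduction}

A link with retransmissions can recover from any decoding failure that its receiver notices.
A wrong codeword that is accepted must instead be caught by a higher layer, often too late for a delay-sensitive application.
Hamidi-Sepehr, Pfister, and Chamberland~\cite{HPC} therefore optimize the queueing performance of BCH codes under a constraint on the probability of undetected error, which they meet by shrinking the decoding radius.
To evaluate the constraint, they follow~\cite{KimLee} and approximate the number of codewords of weight $l$ by
\begin{equation} \label{eq:binomial}
A_l \approx q^{-t}\binom{N}{l}, \qquad l\ge 2t+1 ,
\end{equation}
where $N=q-1$ is the length and $2t+1$ is the designed distance.
This approximation lies behind the rule that a BCH decoder miscorrects with probability about $1/t!$, and it remains a standard tool in the analysis of decoders~\cite{Miao}.
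For Reed-Solomon codes, whose weight distribution is known, the corresponding bound is a theorem of McEliece and Swanson~\cite{McElieceSwanson}.

The accuracy of \eqref{eq:binomial} has been studied since the work of Sidel'nikov~\cite{Sidelnikov}, with refinements in~\cite{KFL,KrasikovLitsyn,KerenLitsyn} and a treatment of Goppa codes in~\cite{LevyLitsyn}.
These analyses rest on the Weil bound for character sums.
They allow $t$ to be a power of $N$ provided that $l$ exceeds a suitable multiple of $t$.
Near $l=2t+1$, their error terms set a factor $t^{\Theta(t)}$ against a bounded power of $N$.
To our knowledge, published estimates therefore reach the lowest weights only for $t=O(\log N/\log\log N)$.
The same threshold limits Farr's criterion for $A_{2t+1}$ to be nonzero~\cite[Ch.~9]{MS}.
Recent papers construct words of minimum weight in many special families~\cite{CCDL,Zheng,CCLL}, whereas an error probability requires their number.
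The lowest weights cannot be set aside, because the miscorrection of $t+1$ errors depends on $A_{2t+1}$ alone.

In this article, we establish \eqref{eq:binomial} with relative error $O(t^4/\sqrt q)$ for $2t+1\le l\le N-8t$, whenever $t\le cq^{1/8}$ for an absolute constant $c>0$ (Theorem~\ref{thm:weights}).
The result covers primitive narrow-sense binary BCH codes and each individual binary Goppa code with full support.
In the same range of $t$, we deduce the $1/t!$ rule and its extension to a reduced decoding radius (Theorem~\ref{thm:W}).
We then obtain the formula used in~\cite{HPC} for randomly interleaved channels with memory (Theorem~\ref{thm:GE}).
These statements are asymptotic.
Their constants are too large to certify the short codes examined in~\cite{HPC}, and we do not cover the whole range $t=O(\sqrt N)$ for which \eqref{eq:binomial} is quoted there.

The main step is to show that, among polynomials of degree $l=o(q^{1/8})$ with a given nonzero derivative, a fraction asymptotic to $1/l!$ have $l$ distinct roots in $\Fq$.
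A saving of $\sqrt q$ in the Chebotarev theorem cannot detect so small a fraction.
We need a saving that is exponential in $l$, and we obtain it by proving that only small representations of the symmetric group occur in low degrees of cohomology.

Counting points through stable cohomology is the strategy of Ellenberg, Venkatesh, and Westerland~\cite{EVW}, and its representation-theoretic form is due to Church, Ellenberg, and Farb~\cite{CEF}.
The closest geometric precedent is the work of Sawin~\cite{Sawin} on polynomials in short intervals, where cohomology vanishes because a singular locus is small.
In our family, the perfect squares fill the entire hyperplane at infinity, and singularities appear in bounded codimension.
We proceed instead by induction on clusters of roots, an approach suggested by the theory of factorizable perverse sheaves~\cite{KS}.
The final count uses a Betti number bound of Wan and Zhang~\cite{WZ}.

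\section{Codes, Decoder, and Channel}
\label{section:Model}

Let $q$ be a power of two and let $g\in\Fq[y]$ have degree $t\ge1$.
The code positions are the elements of $L=\{z\in\Fq: g(z)\ne0\}$, so the length $N=|L|$ lies between $q-t$ and $q$.
We identify a binary word with its support $S\subseteq L$, write $f_S=\prod_{z\in S}(y+z)$, and set
\begin{equation} \label{eq:code}
\mathcal{C}(g)=\{S\subseteq L : g^2 \text{ divides } f_S'\}.
\end{equation}
This code is linear because $f_S'/f_S=\sum_{z\in S}1/(y+z)$.
For squarefree $g$, it is the binary Goppa code with polynomial $g$ and full support.
For $g=y^t$, the condition reads $\sum_{z\in S}z^{-j}=0$ for $1\le j\le 2t$, which defines the primitive narrow-sense BCH code~\cite[Ch.~12]{MS}.
If $S$ is nonempty, then $f_S'\neq0$.
Hence the number $A_l$ of codewords of weight $l$ vanishes for $1\le l\le 2t$.

The decoder has a safety margin $\nu\in\{0,\ldots,t\}$.
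It returns the codeword within distance $t-\nu$ of the received word if there is one, and otherwise it requests a retransmission.
We denote by $W(e)$ the probability that it returns a wrong codeword when the error pattern is uniform among words of weight $e$.
By the distance bound, $W(e)=0$ for $e\le t+\nu$.

The channel has a random state sequence $C_1,\ldots,C_{N+1}$ that does not depend on the input.
Given the states, errors occur independently, with state-dependent probabilities at most $1/2$.
The Gilbert-Elliott channel is the case of a two-state Markov chain.
As in~\cite{HPC}, the codeword passes through an independent, uniformly random interleaver.
We write $E$ for the number of errors in a block.
Throughout the article, implied constants are absolute.

\section{Polynomials Close to a Square}
\label{section:Local}

In this section and the next, varieties are defined over an algebraic closure $\kappa$ of $\mathbb{F}_2$.
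Sheaves are \'etale, with coefficients in $\Lambda=\overline{\mathbb{Q}}_3$.

\subsection{Standard Tools}

We write $K\succeq n$ when a constructible complex $K$ lies in ${}^pD^{\ge n}$ for the middle perversity.
Thus a lisse sheaf on a smooth variety of dimension $n$ is $\succeq n$.
We use the following facts.

\emph{(F1)} If $K\succeq n$ on an affine variety, then $H^i_c(K)=0$ for $i<n$.
The restriction of a complex $K\succeq n$ to a closed subscheme defined by $r$ equations is $\succeq n-r$.
The condition $\succeq n$ is \'etale local, and it is preserved by extensions and by $Rj_*$ for open immersions $j$.
Tensoring with a complex whose cohomology sheaves are lisse, and zero in degrees below $a$, turns $\succeq n$ into $\succeq n+a$.
See~\cite[\S4]{BBD} and~\cite[Lemma~2.1.1]{WZ}.

\emph{(F2)} Let $\Psi$ denote nearby cycles along a function $\gamma$.
This functor commutes with smooth pullback and proper pushforward.
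It takes external tensor products on a fiber product over the $\gamma$-line to external tensor products.
If $K\succeq n$ on $\{\gamma\ne0\}$, then $\Psi K\succeq n-1$~\cite[\S4]{Illusie}.
For the inclusion $j$ of $\{\gamma\neq0\}$, taking inertia invariants gives a distinguished triangle $(Rj_*K)|_{\gamma=0}\to\Psi'K\to\Psi'K$, where $\Psi'K$ is a direct summand of $\Psi K$.

\emph{(F3)} The specialization of a sheaf along a closed subscheme $Z$ is its complex of nearby cycles on the deformation to the normal cone of $Z$.
Specialization commutes with smooth pullback, and its restriction to the zero section is the restriction of the original sheaf to $Z$~\cite[\S8]{Verdier}, \cite[\S3.1]{Varshavsky}.

For a character $\chi$ of finite odd order, $\cL_\chi$ is the Kummer sheaf on $\Gm$.
We extend it to $\Aff^1$ by zero if $\chi\ne1$, and as the constant sheaf if $\chi=1$.
In both cases,
\begin{equation} \label{eq:kummer}
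H^i_c(\Aff^1,\cL_\chi)=0 \ \ (i<2), \qquad H^0_c(\Gm,\cL_\chi)=0 .
\end{equation}

Let $V$ be the irreducible representation of the symmetric group $\Sym_w$ indexed by a partition $\lambda$.
Its \emph{depth} is $w-\lambda_1$.
By the branching rule, $\dep V\le d$ exactly when $V$ has a nonzero vector fixed by $\Sym_{w-d}$.
When $w=2k$ and $k=m+m'$, we write the restriction of $V$ to $\Sym_{2m}\times\Sym_{2m'}$ as a sum $\bigoplus V_1\otimes V_2$ of irreducibles.
The description by fixed vectors shows that every summand satisfies
\begin{equation} \label{eq:depth}
\dep V\le \dep V_1+2m' .
\end{equation}

We view a nonzero polynomial $F$ of degree at most $2k$ as having $2k$ roots on the projective line, with any missing roots at infinity.
For a family of such polynomials, let $\pi$ be the finite map from the scheme of orderings of the roots to the parameter space.
We define
\begin{equation*}
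\cF_V=(\pi_*\Lambda\otimes V)^{\Sym_{2k}} .
\end{equation*}
This sheaf is compatible with pullback, and it is lisse where the roots are distinct.
On the space of all nonzero $F$, we have $\cF_V\succeq 2k+1$ because the source of $\pi$ is smooth.
The sheaf is unchanged if the roots are moved by a polynomial map, regular in the parameters, that keeps distinct roots distinct.
If $F=F_1F_2$ with coprime factors having $2m$ and $2m'$ roots, then
\begin{equation} \label{eq:factorF}
\cF_V(F)=\bigoplus \cF_{V_1}(F_1)\otimes\cF_{V_2}(F_2).
\end{equation}

\subsection{A Normal Form for a Cluster}

In characteristic two, the squares are the polynomials in $x=y^2$.
A small perturbation of a square has its roots in clusters of even size.
The next lemma removes the influence of the other roots on a given cluster.

\begin{lemma} \label{lemma:normal}
Let $(\cO,\fm)$ be the henselian local ring of a smooth variety at a closed point, and let $\gamma\in\fm$.
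Suppose that
\begin{equation*}
F=a(y^2)+\gamma y^{2n+1}v(y^2), \qquad a,v\in\cO[x],
\end{equation*}
where $n\ge0$, $v(0)$ is a unit, and $a\bmod\fm$ has a zero of order exactly $m\ge1$ at the origin.
Let $\mathcal{Q}$ be the local factor of $\cO[y]/(F)$ at $y=0$.
There exist a monic $\tilde a\in\cO[x]$ with $\tilde a\equiv x^m \pmod\fm$ and a unit multiple $\tilde y$ of $y$ in $\mathcal{Q}$ that identify $\mathcal{Q}$ with the local factor at $\tilde y=0$ of
\begin{equation*}
\cO[\tilde y]/\big(\tilde a(\tilde y^2)+\gamma\tilde y^{2n+1}\big).
\end{equation*}
The coefficients of $1,\ldots,x^{m-1}$ in $\tilde a$ span the same subspace of $\fm/\fm^2$ as those in $a$.
\end{lemma}
\begin{IEEEproof}
We first work over the completion of $\cO$ and find $\tilde a$ and a unit power series $\eta(x)$ such that
\begin{equation} \label{eq:normal}
\tilde a(x\eta^2)=a\,\eta^{2n+1}/v .
\end{equation}
Modulo $\fm$, this asks that $\eta^{2m-2n-1}=a/(x^mv)$, which is solvable because the exponent is odd.

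Suppose that \eqref{eq:normal} holds modulo $\fm^j$, and consider corrections $\delta\tilde a$ and $\delta\eta$ with coefficients in $\fm^j$ and $\deg\delta\tilde a<m$.
Modulo $\fm^{j+1}$, the series $\eta^2$ does not change.
The left side therefore changes by $\delta\tilde a(x\eta^2)$, and the right side by a unit times $x^m\delta\eta$.
We can cancel any discrepancy by choosing $\delta\tilde a$ to match it modulo $x^m$ and $\delta\eta$ to match the remainder.
This solves \eqref{eq:normal}.
Reducing that equation modulo $(\fm^2,x^m)$ gives an invertible triangular relation between the lower coefficients of $\tilde a$ and those of $a$.

With $\tilde y=y\eta(y^2)$, equation \eqref{eq:normal} shows that $\tilde a(\tilde y^2)+\gamma\tilde y^{2n+1}$ is a unit times $F$.
The algebra $\mathcal{Q}$ is free of rank $2m$.
Thus the vanishing of this expression in $\mathcal{Q}$ is a finite polynomial system over $\cO$, whose unknowns are the coefficients of $\tilde a$ and the coordinates of the image of $\eta(y^2)$.
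By Artin approximation~\cite{Artin}, it has a solution in $\cO$ that agrees with the formal one modulo $\fm^2$.
The resulting $\tilde y$ generates $\mathcal{Q}$ by Nakayama's lemma.
It gives a surjection between free algebras of rank $2m$, which is an isomorphism.
\end{IEEEproof}

We call $P(y^2)+\gamma y$, with $P$ monic of degree $m$, the \emph{standard family}.
Its members with $\gamma\neq0$ have distinct roots.

\subsection{Specialization to the Squares}

Consider the family
\begin{equation} \label{eq:family}
F=P(y^2)+\gamma\,y\,U(y^2),
\end{equation}
where $P\ne0$, $\deg P\le k$, and $\deg U<k$.
It is the deformation to the normal cone of the squares.
We write $\Sp_V(P,U)$ for $\Psi\cF_V$, a complex on the space of pairs $(P,U)$.
By (F2), $\Sp_V\succeq 2k+1$.
We use the same symbol when $P$ is required to be monic of degree $k$.

The product of two families of this type has parameters
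\begin{equation*}
P=P_1P_2+\gamma^2xU_1U_2, \qquad U=U_1P_2+U_2P_1 .
\end{equation*}
Take $P_1$ monic of degree $m$ and $\deg P_2\le m'=k-m$.
The product map is \'etale at points where $\gamma=0$ and $P_1,P_2$ are coprime.
Consider the affine variety
\begin{equation*}
T_m=\{P=x^mP_2 : \deg P_2\le m',\ P_2(0)\ne0\}.
\end{equation*}
For fixed $U$, \eqref{eq:factorF} and (F2) give, on $T_m$,
\begin{equation} \label{eq:factorSp}
\Sp_V(P,U)=\bigoplus \Sp_{V_1}(x^m,U_1)\otimes\Sp_{V_2}(P_2,U_2).
\end{equation}
Here $U_1=U/P_2\bmod x^m$, and $U_2$ is a regular function of $P_2$.
The second factor is the restriction of a complex $\succeq 2m'+1$ to a graph defined by $m'$ equations.
Hence
\begin{equation} \label{eq:second}
\Sp_{V_2}(P_2,U_2)\succeq m'+1 \quad\text{on } T_m .
\end{equation}

It remains to understand the first factor.
For a representation $V$ of $\Sym_{2m}$, let $R(V)$ be the stalk $\Sp_V(x^m,1)$.
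When $m=0$, we set $R(V)=V$.

\begin{lemma} \label{lemma:stalks}
Let $V$ be a representation of $\Sym_{2m}$, with $m\ge1$.
\begin{enumerate}
\item[(a)] $R(V)$ is the stalk at $P=x^m$ of $\Psi\cF_V$ for the standard family.
\item[(b)] On the set $U(0)\ne0$, each cohomology sheaf of $\Sp_V(x^m,U)$ is a direct sum of sheaves $\cL_\chi(U(0))$.
\item[(c)] If $U$ is a scalar multiple of $x^{m-1}$, possibly zero, then the stalk $\Sp_V(x^m,U)$ is $V^{\Sym_{2m}}$ in degree zero.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For (a), apply Lemma~\ref{lemma:normal} with $a=P$, $v=U$, and $n=0$.
It gives, \'etale locally, a smooth map $(P,U,\gamma)\mapsto(\tilde a,\gamma)$ under which $\cF_V$ is pulled back from the standard family.

For (b), let $G$ be the unit group of $\kappa[x]/(x^m)$, with elements represented by polynomials of degree less than $m$.
For $\eta\in G$ and monic $F$ with roots $y_j$, let $\Phi(F,\eta)$ be the monic polynomial with roots $y_j\eta(y_j^2)$.
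Near $\{y^{2m}\}\times G$, the element $y\eta(y^2)$ generates $\kappa[y]/(F)$, so distinct roots stay distinct.
There, $\Phi$ and the projection to $F$ give the same pullback of $\cF_V$ and the same preimage of the squares.

Since $F$ divides the value of $\Phi(F,\eta)$ at $y\eta(y^2)$, a first-order variation $h(y)$ of $\Phi$ corresponds to the variation
\begin{equation*}
\eta(y^2)^{-2m}\,h\big(y\eta(y^2)\big) \bmod y^{2m}
\end{equation*}
of $F$.
This correspondence is bijective, so $\Phi$ is smooth near $\{y^{2m}\}\times G$, and the two preimages agree as reduced schemes.
Taking $h=y$ shows that $\Phi$ sends the normal vector $U=\eta^{1-2m}$ to $U=1$.
By (F3), the pullback of $\Sp_V(x^m,\cdot)$ under $\eta\mapsto\eta^{1-2m}$ is constant on $G$.
An odd power map is an automorphism of the unipotent part of $G$.
Our map is therefore the Kummer cover of degree $2m-1$ in the coordinate $U(0)$, and (b) follows.

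For (c), pass to ordered roots.
The total space consists of the points $(y_1,\ldots,y_{2m},U,\gamma)$ such that the odd part of $\prod_j(y+y_j)$ is $\gamma yU(y^2)$.
Above $(x^m,U,0)$ there is a single point, where all $y_j=0$.
It suffices to show that $\Psi\Lambda$ has stalk $\Lambda$ there, since the constant section is invariant.
For $U=0$, this is (F3) applied to $\pi_*\Lambda$.
Now write the odd part of $\prod_{j\ge2}(y+y_j)$ as $yB(y^2)$.
For $\tau\in\kappa$, the map
\begin{equation*}
y_1\mapsto y_1+\gamma\tau, \qquad U\mapsto U+\tau B
\end{equation*}
is an automorphism of the total space over the $\gamma$-line.
When all $y_j$ vanish, $B=x^{m-1}$.
The automorphism thus carries the point with $U=0$ to the point with $U=\tau x^{m-1}$.
\end{IEEEproof}

For $k=1$, projective changes of variable and scalings act transitively on the nonzero squares.
Part (c) then shows that $\Sp_V$ vanishes identically for the sign representation of $\Sym_2$.
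For a trivial representation, $\Sp_V$ is the constant sheaf, whatever the value of $k$.

\section{Vanishing of Cohomology}
\label{section:Vanishing}

We now show that a representation of large depth cannot occur in a low degree.
We treat a single cluster first and then turn to an arbitrary derivative.

\subsection{A Single Cluster}

The idea is to compute one cohomology group in two ways.
Sorting polynomials by their cluster at infinity shows that the group is small.
Sorting them by their cluster at the origin expresses it through $R(V)$ and the corresponding objects for smaller clusters.

\begin{proposition} \label{proposition:cluster}
Let $V$ be an irreducible representation of $\Sym_{2k}$.
If $H^i(R(V))\ne0$, then $\dep V\le4i$.
\end{proposition}
\begin{IEEEproof}
We use induction on $k$.
The case $k=0$ is trivial, and $k=1$ follows from Lemma~\ref{lemma:stalks}(c).
Let $k\ge2$, and let $T=T_0\cup\cdots\cup T_k$ be the space of nonzero polynomials $P$ of degree at most $k$.
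Write $p_k$ for the coefficient of $x^k$ in $P$, and set
\begin{equation*}
K_\chi=\Sp_V(P,1)\otimes\cL_\chi(p_k) \quad\text{on } T .
\end{equation*}

On the closed stratum $T_k=\{p_kx^k\}\cong\Gm$, formula \eqref{eq:factorSp} and Lemma~\ref{lemma:stalks}(b) show that the cohomology sheaves of $\Sp_V(P,1)$ are sums of Kummer sheaves.
The one in degree $i$ is nonzero.
Choose $\chi$ so that its twist has a constant summand.
The hypercohomology spectral sequence on $\Gm$ has only the columns $H^1_c$ and $H^2_c$, so $H^{i+1}_c(T_k,K_\chi)\ne0$.
By excision, either
\begin{equation} \label{eq:caseA}
H^{i+1}_c(T,K_\chi)\ne0,
\end{equation}
or else
\begin{equation} \label{eq:caseB}
H^{i+2}_c(T_m,K_\chi)\ne0 \quad\text{for some } m<k .
\end{equation}

Suppose that \eqref{eq:caseA} holds with $\chi\ne1$.
Then $K_\chi$ is extended by zero from the affine set $p_k\ne0$, where it is $\succeq k+1$ by (F1).
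Hence $i\ge k$ and $\dep V\le 2k\le2i$.

Suppose next that \eqref{eq:caseA} holds with $\chi=1$.
The substitution $F\mapsto y^{2k}F(1/y)$ preserves $T$ and exchanges $U=1$ with $U=x^{k-1}$.
Thus $H^{i+1}_c(T_m,\Sp_V(P,x^{k-1}))\ne0$ for some $m\le k$.
For this choice of $U$, the polynomial $U_1$ in \eqref{eq:factorSp} is zero if $m<k$ and a multiple of $x^{m-1}$ if $m=k$.
By Lemma~\ref{lemma:stalks}(c), only the summands with trivial $V_1$ survive, and their first factor is constant.
Then \eqref{eq:depth} gives $\dep V\le2m'$, while \eqref{eq:second} and (F1) give $i\ge m'$.
Again $\dep V\le2i$.

Finally, suppose that \eqref{eq:caseB} holds, and select a summand of \eqref{eq:factorSp} that contributes.
Now $U=1$, so $U_1(0)=1/P_2(0)\ne0$ when $m\ge1$.
The first factor therefore has lisse cohomology sheaves and stalk $R(V_1)$.
Let $a$ be the least degree with $H^a(R(V_1))\ne0$.
The induction hypothesis and \eqref{eq:depth} give
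\begin{equation} \label{eq:induction}
\dep V\le4a+2m' .
\end{equation}
Apply (F1) and \eqref{eq:second} on $T_m$, or on its affine open subset $p_k\ne0$ if $\chi\ne1$.
We obtain $i+2\ge a+m'+1$.
If $m'\ge2$, then $2m'\le4(m'-1)\le4(i-a)$, and \eqref{eq:induction} proves the claim.

If $m'=1$, write $P_2=\alpha x+\beta$, so that $T_m=\Aff^1\times\Gm$ and $p_k=\alpha$.
The second factor in \eqref{eq:factorSp} is constant, by the observation after Lemma~\ref{lemma:stalks}.
The cohomology sheaves of our twisted summand are consequently sums of sheaves $\cL_\chi(\alpha)\otimes\cL_{\chi'}(\beta)$.
By \eqref{eq:kummer}, these have no compactly supported cohomology below degree three.
Hence $i+2\ge a+3$, and \eqref{eq:induction} gives $\dep V\le4a+2\le4i$.
\end{IEEEproof}

\subsection{An Arbitrary Derivative}

Let $l\ge3$, and put $k=\lceil l/2\rceil$ and $D=\lfloor l/2\rfloor+1$.
A nonzero derivative of a polynomial of degree $l$ has the form $U(y^2)$ with $\deg U\le k-1$, and equality holds if $l$ is odd.
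Fix such a $U$.
Let $\mathcal{A}\cong\Aff^D$ be the space of polynomials $P$ of degree less than $D$.
Let $M\subset\mathcal{A}$ be the set where
\begin{equation*}
f=P(y^2)+yU(y^2)
\end{equation*}
is squarefree of degree $l$.
It is the complement of at most $k$ linearly independent hyperplanes.
These are $P(z)=0$ for the distinct roots $z$ of $U$ and, if $l$ is even, $p_k=0$.
Let $X\to M$ be the \'etale $\Sym_l$-cover that orders the roots of $f$.
The variety $X$ is smooth of dimension $D$.

\begin{proposition} \label{proposition:global}
Every irreducible representation of $\Sym_l$ occurring in $H^i(X,\Lambda)$ has depth at most $4i+2$.
\end{proposition}
\begin{IEEEproof}
For odd $l$, we regard $f$ as having one more simple root at infinity.
The resulting $\Sym_{2k}$-cover of $M$ is induced from $X$, and removing a box from a partition does not increase its depth.
For either parity, it thus suffices to prove that $H^i(M,\cF_V)\neq0$ implies $\dep V\le4i+2$ for irreducible representations $V$ of $\Sym_{2k}$.
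This is automatic for $i\ge D$, so let $i<D$.
After translating $y$, we may assume that $U(0)\ne0$.

Embed $M$ in the projective space $\mathbb{P}^D$ with coordinates $[P:\gamma]$, which carries the family \eqref{eq:family}.
Let $j$ be the inclusion and let $K=Rj_*\cF_V$, so that $K\succeq D$.
The complement of the hyperplane $H=\{\gamma=0\}$ is affine.
By (F1), the group $H^i(M,\cF_V)=H^i(\mathbb{P}^D,K)$ injects into $H^i(H,K)$.
Partition $H$ into the affine spaces $H_m\cong\Aff^{D-1-m}$ on which $P$ has a zero of order exactly $m$ at the origin.
Then $H^i_c(H_m,K)\ne0$ for some $m$.

We examine $K$ near a point of $H_m$, normalizing a nonzero coefficient of $P$ so that $\gamma$ becomes a function.
Suppose first that $l$ is even.
Apply Lemma~\ref{lemma:normal} at every root $z$ of $P(y^2)$, in the coordinate $y+z$, or $1/y$ if $z=\infty$.
The exponent $n$ is the order of the fixed polynomial $U$ at $z^2$; at infinity it is $k-1-\deg U$.
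Modulo $\gamma$, the lower coefficients of $a$ are the Taylor coefficients of $P$ at $z^2$.
By polynomial interpolation, these $k$ functions, collected over all $z$, form a system of local coordinates together with $\gamma$.
By the lemma, so do $\gamma$ and the lower coefficients of the polynomials $\tilde a_z$.

Since $\tilde y$ is a unit multiple of the original coordinate, $H_m$ is locally the set where $\gamma=0$ and $\tilde a_0=x^m$.
For the same reason, taking norms shows that $p_k$ is a unit multiple of $\tilde a_\infty(0)$ whenever $\infty$ is one of the roots.
For odd $l$, we perform this construction in the larger space where $\deg P\le k$ and then impose $\tilde a_\infty(0)=0$.

In both cases, $\mathbb{P}^D$ is \'etale locally a fiber product over the $\gamma$-line.
One factor is the standard family with $2m$ roots, because $U(0)\ne0$.
The other is a smooth variety $Y$ of dimension $D-m$, which carries the remaining roots.
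The set $M$ is the preimage of an open subset of $Y$, with inclusion $j'$.
The sheaves $\cF_{V_1}$ are lisse on the standard family where $\gamma\ne0$.
By \eqref{eq:factorF} and smooth base change, $K=\bigoplus\cF_{V_1}\boxtimes Rj'_*\cF_{V_2}$ on that locus.
Fact (F2) and Lemma~\ref{lemma:stalks}(a) now give, locally,
\begin{equation*}
(\Psi K)|_{H_m}=\bigoplus R(V_1)\otimes\Psi(Rj'_*\cF_{V_2}),
\end{equation*}
and each second factor is $\succeq D-1-m$.

Let $a$ be the least degree in which one of these $R(V_1)$ has cohomology.
The triangle in (F2) shows that $K|_{H_m}\succeq a+D-1-m$; in particular, $a$ is finite.
Hence $i\ge a+D-1-m$ by (F1).
Using Proposition~\ref{proposition:cluster}, \eqref{eq:depth}, and $k\le D$, we conclude that
\begin{equation*}
\dep V\le4a+2(D-m)\le4a+2(i-a)+2\le4i+2 .
\end{equation*}
\end{IEEEproof}

\section{Weight Distribution}
\label{section:Weights}

\subsection{Split Polynomials with a Given Derivative}

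Proposition~\ref{proposition:global} says that the cohomology of $X$ in degree $i$ is visible once $4i+2$ roots have been marked.
This replaces a cover of degree $l!$ by a much smaller one.

\begin{thm} \label{thm:split}
There is an absolute constant $c_0>0$ with the following property.
Let $q$ be a power of two and let $3\le l\le c_0q^{1/8}$.
Let $h\in\Fq[y]$ be nonzero and equal to the derivative of some polynomial of degree $l$.
Then the number of $f\in\Fq[y]$ of degree $l$ that satisfy $f'=h$ and have $l$ distinct roots in $\Fq$ is
\begin{equation*}
\frac{q^{\lfloor l/2\rfloor+1}}{l!}\Big(1+O\big(l^4/\sqrt q\big)\Big).
\end{equation*}
\end{thm}
\begin{IEEEproof}
Write $h=U(y^2)$.
The number in question is $|X(\Fq)|/l!$.
Let $b_i=\dim H^{2D-i}_c(X)$ and $d=\min(4i+2,l)$.
The quotient $X_d=X/\Sym_{l-d}$ parametrizes members of $M$ with $d$ distinct marked roots.
By Poincar\'e duality and Proposition~\ref{proposition:global}, $H^{2D-i}_c(X)$ is spanned by the $\binom{l}{d}$ translates of its subspace of $\Sym_{l-d}$-invariants.
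Therefore
\begin{equation} \label{eq:betti}
b_i\le\binom{l}{d}\dim H^{2D-i}_c(X_d),
\end{equation}
and every Frobenius eigenvalue on $H^{2D-i}_c(X)$ also occurs on $H^{2D-i}_c(X_d)$.

\emph{Low degrees.}
Suppose that $5i+2\le D$, so that $d=4i+2$.
Let $\Omega$ be the space of $d$-tuples of distinct points of $\Aff^1$ that avoid the zeros of $h$.
It is the complement of at most $dl$ hyperplanes.
Hence $H^r(\Omega)$ has dimension at most $(dl)^r$ and is pure of weight $2r$~\cite{BE}.
For a set $I$ of $s$ of the hyperplanes removed from $\mathcal{A}$, let $Z_I\subset\mathcal{A}\times\Omega$ be defined by those hyperplanes and by
\begin{equation*}
P(y_j^2)=y_jU(y_j^2), \qquad 1\le j\le d .
\end{equation*}
Inclusion-exclusion gives a spectral sequence
\begin{equation} \label{eq:ss}
\bigoplus_{|I|=s}H^n_c(Z_I)\ \Longrightarrow\ H^{s+n}_c(X_d).
\end{equation}

Each $Z_I$ is quasi-finite over a linear space of dimension $D-s$.
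Thus only terms with $s\le i$ contribute to degree $2D-i$.
For these terms $s+d\le D$, so interpolation shows that $Z_I$ is an affine-space bundle of rank $D-s-d$ over $\Omega$.
Its contribution is dual, up to a twist, to $H^{i-s}(\Omega)$, and has eigenvalues of modulus $q^{D-i}$.
Since $d^i\le d!$, inequality \eqref{eq:betti} yields
\begin{equation*}
b_i\le\binom{l}{d}\sum_{s=0}^{i}l^s(dl)^{i-s}\le2\,l^{5i+2}.
\end{equation*}
The value $i=0$ belongs to this range, and $X_2$ is a nonempty open subset of the irreducible variety $Z_\emptyset$.
It follows that $H^0(X)$ is spanned by translates of the constants.
Thus $X$ is geometrically connected.

\emph{High degrees.}
Suppose that $5i+2>D$.
Then $i\ge1$ and $l<14i$.
We use the following bound of Wan and Zhang~\cite[(1.3.7)]{WZ}.
Let $\phi$ be a Laurent polynomial whose exponents, together with the origin, lie in an $n$-dimensional lattice polytope $\Delta\subset\mathbb{R}^n$.
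The compactly supported Betti numbers of the Artin-Schreier sheaf of $\phi$ on $\Gm^n$ sum to at most $2^nn!\operatorname{Vol}(\Delta)$.
The cited statement takes $\Delta$ to be the convex hull of these points.
Our version follows by splitting off a torus if the hull has smaller dimension, because normalized volume is monotone under inclusion of lattice polytopes.

Inside $M\times\Aff^d$, the variety $X_d$ is defined by the $d$ divided differences $f[y_1,\ldots,y_j]$.
Inclusion-exclusion, as in \eqref{eq:ss}, reduces its total Betti number to those of at most $2^l$ closed subsets of $\mathcal{A}\times\Aff^d$.
Each is defined by $r\le2l$ equations $\phi_j=0$, of degree at most one in $P$ and at most $l$ in the marked roots.
Up to a shift, its compactly supported cohomology is that of the Artin-Schreier sheaf of $\sum_j\xi_j\phi_j$ on $\Aff^n$, where the $\xi_j$ are new variables and $n=D+d+r\le4l$.

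Partition $\Aff^n$ into $2^n$ tori.
On each torus, the exponents lie in a product of two unit simplices and a simplex of side $l$ and dimension at most $d$.
This product has normalized volume at most $3^nl^d$.
By \eqref{eq:betti} and $l<14i$,
\begin{equation*}
b_i\le 4^l\,12^{4l}\,l^{4i+2}\le(Cl^4)^i
\end{equation*}
for an absolute constant $C$.
By Deligne's theorem~\cite{Deligne}, the eigenvalues in this degree have modulus at most $q^{D-i/2}$.

Combining the two ranges in the trace formula, we get
\begin{equation*}
\left|\frac{|X(\Fq)|}{q^D}-1\right|
\le\sum_{i\ge1}\left(\frac{2\,l^{5i+2}}{q^i}+\frac{(Cl^4)^i}{q^{i/2}}\right).
\end{equation*}
For small $c_0$, the right side is $O(l^4/\sqrt q)$.
\end{IEEEproof}

\subsection{Counting Codewords}

Theorem~\ref{thm:split} handles the weights up to $8t$.
Larger weights are within reach of the classical character sum argument~\cite{Sidelnikov,KFL}, which we include for completeness.

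\begin{thm} \label{thm:weights}
There is an absolute constant $c>0$ such that, if $q$ is a power of two and $g\in\Fq[y]$ has degree $t$ with $1\le t\le cq^{1/8}$, then the code $\mathcal{C}(g)$ satisfies
\begin{equation} \label{eq:weights}
A_l=q^{-t}\binom{N}{l}\Big(1+O\big(t^4/\sqrt q\big)\Big)
\end{equation}
for $2t+1\le l\le N-8t$.
For the BCH code, \eqref{eq:weights} holds for $2t+1\le l\le N-2t-1$.
\end{thm}
\begin{IEEEproof}
By taking $c$ small, we may assume that $q$ is large and that $8t\le c_0q^{1/8}$.

Let $2t+1\le l\le8t$ and $k=\lceil l/2\rceil$.
A squarefree $f$ whose derivative is divisible by $g^2$ has no root in common with $g$.
By \eqref{eq:code}, $(q-1)A_l$ is therefore the sum of the counts in Theorem~\ref{thm:split} over the admissible derivatives $h=g^2u^2$.
Here $u$ is nonzero, of degree at most $k-1-t$ if $l$ is even and exactly $k-1-t$ if $l$ is odd.
There are $q^{k-t}(1+O(1/q))$ choices.
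Consequently,
\begin{equation*}
A_l=\frac{q^{l-t}}{l!}\Big(1+O\big(t^4/\sqrt q\big)\Big).
\end{equation*}
This gives \eqref{eq:weights}, since $\binom{N}{l}=(q^l/l!)(1+O(t^2/q))$.

Now let $8t\le l\le N-8t$.
A word $S$ is a codeword exactly when $f_S$ is a square modulo $g^2$.
The squares have index $q^t$ among the units modulo $g^2$, because the kernel of squaring consists of the classes congruent to one modulo $g$.
Orthogonality gives $A_l=q^{-t}\sum_\omega k_l(\omega)$.
In this sum, $\omega$ runs over the $q^t$ characters with $\omega^2=1$, and $k_l(\omega)$ is the coefficient of $\zeta^l$ in $\prod_{z\in L}(1+\omega(y+z)\zeta)$.
The trivial character supplies the main term.

For $\omega\ne1$, the Dirichlet $L$-function is a polynomial of degree less than $2t$, with inverse roots of modulus at most $\sqrt q$~\cite[Chs.~4, 9]{Rosen}.
Hence $\sigma=|\sum_{z\in L}\omega(y+z)|\le2t\sqrt q$.
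The product above equals $(1-\zeta^2)^{(N-\sigma)/2}(1\pm\zeta)^\sigma$, so
\begin{equation} \label{eq:cauchy}
|k_l(\omega)|\le\rho^{-l}(1+\rho^2)^{N/2}\exp(2t\rho\sqrt q), \qquad \rho>0 .
\end{equation}
Since $|k_l(\omega)|=|k_{N-l}(\omega)|$, we may assume that $l\le N/2$.

If $l\le q^{5/16}$, take $\rho=q^{-1/2}$ in \eqref{eq:cauchy} and use $\binom{N}{l}\ge(q/2l)^l$.
Because $l\ge8t$, the relative error is at most
\begin{equation*}
\exp(3t)\,q^t\,(2l/\sqrt q)^l\le(3lq^{-3/8})^l\le(3q^{-1/16})^8,
\end{equation*}
which is $O(q^{-1/2})$.

If $l>q^{5/16}$, take $\rho^2=l/(N-l)\le4l/q$.
Then $\rho^{-2l}(1+\rho^2)^N\le(N+1)\binom{N}{l}$, and $\binom{N}{l}\ge2^l$.
The relative error is at most $q^{t+1}\exp(4t\sqrt l)\,2^{-l/2}$.
This is less than $1/q$ for large $q$, since $t\le l^{2/5}$.

Finally, the BCH code contains the all-ones word, so it satisfies $A_l=A_{N-l}$.
\end{IEEEproof}

In particular, once $c$ is small enough, each of these codes has minimum distance exactly $2t+1$.

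\begin{remark}
The exponent $1/8$ cannot be replaced by a number greater than $1/2$.
Suppose that $t+1$ is a power of two and $2\sqrt q\le t<q/2$.
The inverses of the nonzero elements of an additive subgroup of order $2t+2$ form a BCH codeword of weight $2t+1$.
Yet $q^{-t}\binom{N}{2t+1}\le q^{t+1}/(2t)!\le q2^{-t}$.
\end{remark}

\section{Undetected Errors}
\label{section:Undetected}

We return to the decoder of Section~\ref{section:Model}.
We first fix the number of errors and then average over the channel.

\subsection{A Given Number of Errors}

\begin{thm} \label{thm:W}
Let $\mathcal{C}(g)$ satisfy the hypotheses of Theorem~\ref{thm:weights}, and let $0\le\nu\le t$.
For every $e$ with $t+\nu<e\le N-9t$,
\begin{equation*}
W(e)=\frac{q^{-\nu}}{(t-\nu)!}\Big(1+O\big(t^4/\sqrt q\big)\Big).
\end{equation*}
\end{thm}
\begin{IEEEproof}
Put $r=t-\nu$, and assume that the zero codeword is sent.
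Let $S$ be the error pattern and let $J_j$ be an independent uniform word of weight $j$.
The decoding spheres are disjoint, and $S$ lies outside the one centered at zero.
Hence
\begin{equation} \label{eq:W}
W(e)=\sum_{j=0}^{r}\binom{N}{j}\Pr\big(S+J_j\in\mathcal{C}(g)\big).
\end{equation}
The weight $l$ of $S+J_j$ lies between $1$ and $N-8t$.
Given $l$, this word is uniform, so it is a codeword with probability $A_l/\binom{N}{l}$.
That ratio is zero for $l\le2t$ and is $q^{-t}(1+O(t^4/\sqrt q))$ otherwise.

The terms with $j<r$ therefore contribute $O(t/q)$ times $q^{-t}\binom{N}{r}$ to \eqref{eq:W}.
Consider the term $j=r$.
If $e>3t$, then $l\ge2t+1$ always holds.
If $e\le3t$, then $S$ and $J_r$ are disjoint with probability $1-O(t^2/q)$, in which case $l=e+r\ge2t+1$.
Thus $W(e)=q^{-t}\binom{N}{r}(1+O(t^4/\sqrt q))$.
The result follows from $\binom{N}{r}=(q^r/r!)(1+O(t^2/q))$.
\end{IEEEproof}

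For $\nu=0$, this is the $1/t!$ rule.
It holds from $e=t+1$, the first error weight at which a miscorrection is possible.

\subsection{Channels with Memory}

A queueing analysis needs error probabilities jointly with the channel states at the two ends of a block.
The next statement allows any event determined by the states.

\begin{thm} \label{thm:GE}
Let $\mathcal{C}(g)$ satisfy the hypotheses of Theorem~\ref{thm:weights}, and let $0\le\nu\le t$.
Use the code over the interleaved channel of Section~\ref{section:Model}, whose crossover probabilities are at most $1/2$.
For every event $\mathcal{B}$ determined by $C_1,\ldots,C_{N+1}$,
\begin{multline*}
\Pr(\text{undetected error},\ \mathcal{B}) \\
=\frac{q^{-\nu}}{(t-\nu)!}\,\Pr(E>t+\nu,\ \mathcal{B})\Big(1+O\big(t^4/\sqrt q\big)\Big).
\end{multline*}
The implied constant depends on neither the channel nor $\mathcal{B}$.
\end{thm}
\begin{IEEEproof}
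Because of the interleaver, the left side equals $\sum_eW(e)\Pr(E=e,\mathcal{B})$.
In view of Theorem~\ref{thm:W}, it remains to bound the contribution of $e>N-9t$ to both sides.

Given the states, deleting an error from a pattern does not decrease its probability.
Averaging shows that $\Pr(E=e,\mathcal{B})/\binom{N}{e}$ is nonincreasing in $e$.
Comparison with $e=\lfloor N/2\rfloor$ yields
\begin{equation*}
\Pr(E>N-9t,\mathcal{B})\le\frac{(N+1)^{9t+1}}{2^N}\Pr(E>t+\nu,\mathcal{B}).
\end{equation*}
For small $c$, the fraction is at most $q^{-t-1}$.
Since $q^{-\nu}/(t-\nu)!\ge q^{-t}$, this contribution is absorbed by the error term.
\end{IEEEproof}

Taking $\mathcal{B}$ to specify $C_1$ and $C_{N+1}$ gives the Gilbert-Elliott approximation of~\cite{HPC}, now with a bound on its relative error.
In our range, the channel enters only through the tail of $E$, and the code enters only through $q$ and $t$.
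One more unit of safety margin multiplies the factor in front of this tail by $(t-\nu)/q$.
This agrees with the numerical finding of~\cite{HPC} that very small margins suffice.

\section{Conclusions}
\label{section:Conclusions}

For primitive narrow-sense binary BCH codes and binary Goppa codes with full support, the binomial approximation is accurate down to the minimum distance whenever $t=o(N^{1/8})$.
In that range, the probability of undetected error over a randomly interleaved channel has a closed asymptotic form.
The underlying fact is that polynomials with a fixed nonzero derivative split completely as often as unrestricted ones, even when their degree is a small power of the field size.

The largest admissible exponent lies between $1/8$ and $1/2$, and we have not determined it.
Two other questions are left open: constants small enough for practical block lengths, and the probability of miscorrection over a bursty channel when no interleaver is used.

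\end{document}
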